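# The Price of Bandit Feedback in Distributed Context-Aware Prediction: Near-Minimax Regret for Every Causal Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A service that selects one of $K$ base predictors according to the context is often run by many entities, each of which learns the outcomes of the others late or never. We describe who knows what by a partial order on the $T$ requests, fixed in advance. The mean rewards follow one of $N$ known models. The contexts are arbitrary, except that they cannot react to undelivered outcomes. Let $d=\lfloor\log_2N\rfloor$, and let $a(h,m)$ be the largest number of requests that can be split into $h$ groups so that each request sees fewer than $m$ members of its own group. For every partial order, we determine the minimax regret of the hardest model class up to logarithmic factors in $T$ and $K$. When the rewards of all predictors are revealed, it is $\max_n a(d,n^2)/n$, and the algorithm need not know the order. Under bandit feedback, with a known order and $N\ge KT$, it is $\max_n a(dn,Kn)/n$. With two predictors, the two rates agree for a single learner with any delays. On a network they can differ by a factor $T^{1/6}$, and by no more, up to logarithms. A line of sensors with one relevant context dimension attains this gap. The full-feedback upper bound extends, non-constructively, to infinite classes with finite covering numbers and to contexts that react to all earlier outcomes.**

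## I. Introduction

Different traffic predictors work well in different situations. Xu, Deng, Demiryurek, Shahabi and van der Schaar [1] proposed to learn online which predictor to use in which context. They observed that this is not a bandit problem, because the realized traffic reveals the reward of every predictor. They also considered late and missing labels, and left as future work the case in which the data is gathered by distributed entities.

The difficulty in the distributed case is that there is no common history. Two roadside units may face the same unfamiliar situation before either has heard from the other, so the system pays twice for one lesson. For a lookup table, this cost is found by counting the labels that each unit holds for each entry. A general reward model has no entries to count. The value of one unit's label to another depends on everything else that the two units have seen.

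This paper shows that a simple count determines the cost nonetheless. We assume that the true mean rewards belong to a known class of $N$ models, that the communication pattern is fixed in advance, and that entities forward what they receive. The pattern is then a partial order. For contexts that do not react to undelivered outcomes, we prove upper and lower bounds that match up to logarithmic factors on every such order. Theorem 1 treats full feedback. Theor 2 treats bandit feedback, with a known order and, for the lower bound, $N\ge KT$. The lower bounds concern the hardest class of the given size.

The two answers are different. For a single learner with two predictors, observing both rewards does not improve the worst-case rate. Now take $\sqrt T$ sensors along a freeway, each talking to its neighbors, and let the rewards depend on at most one of $\sqrt T$ context dimensions. Up to logarithms, the regret is $T^{1/2}$ with full feedback and $T^{2/3}$ with bandit feedback. No pattern has a larger ratio, again up to logarithms. The distinction drawn in [1] therefore changes the regret exponent in the distributed setting that [1] proposed.

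Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithm and the two main theorems. Section V extends the full-feedback result to infinite classes, including the Hölder class of [1]. Section VI evaluates the bounds on several networks, and Section VII concludes.

## II. Related Work

### A. Contextual learning

Partition methods for similar contexts are studied in [1], [2]. For an arbitrary class of $N$ reward models and adversarial contexts, Foster and Rakhlin [3] obtain bandit regret $O(\sqrt{KT\log N})$ using the exploration rule of Abe and Long [4]. We use the same rule. Their analysis rests on the $O(\log N)$ cumulative error of online regression. Lemma 1 below replaces that bound when the data is only partially ordered.

### B. Delayed and distributed learning

Delay is known to have an additive cost in stochastic bandits [5] and with i.i.d. contexts [6]. For adversarial contexts and a general class, Levy, Erez, Cohen and Mansour [7] obtain regret $O(\sqrt{KT\log N}+\sqrt{\tau_{\max}\tau_{\rm tot}\log N})$. Here the delays are first-in-first-out, with maximum $\tau_{\max}$ and sum $\tau_{\rm tot}$. Distributed multi-armed and linear bandits need little communication [8]. Adversarial bandits on networks are studied in [9], [10].

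The closest work is by Gatmiry and Schneider [11], who determine the minimax regret of two experts with adversarial rewards on every known partial order. Up to constants, it is the maximum of $\sum_t x_t$ subject to $\sum_{t\in C}x_t^2\le1$ for every chain $C$. Grouping the $x_t$ dyadically and applying Mirsky's theorem [12] gives the last row of Table I.

Our work differs in three ways: 1) the rewards are stochastic and the contexts adversarial, which leads to different quantities; 2) we treat bandit feedback as well; 3) our full-feedback algorithm does not know the order.

| Setting | Regret | Line of $\sqrt T$ sensors, $K=2$, $d=O(\log T)$ |
|---|---|---|
| Stochastic rewards, full feedback (Theorem 1) | $\max_n a(d,n^2)/n$ | $T^{1/2}$ |
| Stochastic rewards, bandit feedback (Theorem 2) | $\max_n a(dn,Kn)/n$ | $T^{2/3}$ |
| Adversarial rewards, two experts [11] | $\max_n a(n^2,1)/n$ | $T^{3/4}$ |

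TABLE I. Minimax regret on a partial order, up to logarithmic factors.

### C. Techniques

Causal orders are due to Lamport [13], and the numbers $a(h,1)$ are those of Greene and Kleitman [14]. Without noise, Lemma 1 amounts to combining the halving algorithm [15] with Mirsky's theorem. We also use tempered likelihoods [16], robust tests [17], Lepski's rule for combining scales [18] and minimax duality [19]. The full-feedback lower bound is a standard two-point argument, as in the first lower bound of [11]. The bandit lower bound adapts the rare-reward instances of apple tasting [20].

## III. Problem Formulation

### A. Problem setting

There are $T\ge2$ slots and $K\ge2$ base predictors. A *model* is a map $g:\Theta\to[0,1]^K$ on an arbitrary context space $\Theta$. The system knows a class $\mathcal G$ of at most $N$ models that contains the true model $\mu$. We take $N\ge2$ and write $d=\lfloor\log_2N\rfloor$.

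In slot $t$, some entity receives a context $\theta^t$ and selects a predictor $f_t$. A reward vector $r^t\in[0,1]^K$ with mean $\mu(\theta^t)$ is then realized. The *record* of the slot consists of $\theta^t$, $f_t$ and the feedback. *Full feedback* is the vector $r^t$, and *bandit feedback* is its coordinate $r^t_{f_t}$.

A *pattern* is a strict partial order $\prec$ on the slots such that $s\prec t$ implies $s<t$. It is fixed before the process starts. The entity serving slot $t$ sees $\theta^t$, the records of $P_t=\{s:s\prec t\}$, and the order on $P_t$. Transitivity expresses that entities pass on what they know. The entities may share a random seed.

The environment uses independent random variables $\omega,\omega_1,\dots,\omega_T$, which are also independent of the seed. The context $\theta^t$ is any function of $\omega$ and the records of $P_t$. The vector $r^t$ is a function of $\theta^t$ and $\omega_t$. These functions may depend on $t$, $\mu$ and the pattern. In particular, every context sequence chosen in advance is allowed.

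### B. Thin sets

A set $A$ of slots is *$m$-thin* if $|\{s\in A:s\preceq t\}|\le m$ for every $t\in A$. The 1-thin sets are the antichains, and subsets of thin sets are thin. Let $a(h,m)$ be the largest size of a union of $h$ sets that are each $m$-thin. For positive integers $h,j,m$,

$$a(h,jm)\le a(jh,m)\le j\,a(h,m),\qquad a(h,m)\ge\min\{T,hm\}.\tag{1}$$

For the first inequality, color a $jm$-thin set with $j$ colors in increasing order. Each slot has fewer than $jm$ predecessors in the set, so it can take a color used by fewer than $m$ of them. The other two inequalities are immediate.

Our bounds are expressed through

$$\Phi_{\rm full}=\max_{n\ge1}\frac{a(d,n^2)}{n},\qquad \Phi_{\rm band}=\max_{n\ge1}\frac{a(dn,Kn)}{n},\tag{2}$$

where $n$ is an integer. Both maxima are at least 1 and are attained at some $n\le T$.

### C. Performance metric

The loss in slot $t$ is $\rho_t=\max_f\mu_f(\theta^t)-\mu_{f_t}(\theta^t)$, and the regret is $\mathrm{Reg}=E\sum_t\rho_t$. For a given pattern, $N$ and $K$, define

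$$R_{\rm full}=\sup_{\Theta,\ |\mathcal G|\le N}\ \inf_{\text{algorithms}}\ \sup_{\text{environments}}\mathrm{Reg}$$

under full feedback, and define $R_{\rm band}$ likewise under bandit feedback. The algorithms in the infimum may know the pattern. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

## IV. Distributed Context-Aware Prediction

### A. Algorithm description

Each slot weights the models by their fit to the available records, and acts on a weighted median of their forecasts. Fix $\delta\in(0,1)$ and set

$$\ell=\ln(T^2/\delta),\qquad \beta=\frac1{200\,\ell}.$$

We need two further ingredients.

- **Divergence (full feedback).** Let $p=\max\{2,\ln K\}$ and $\Psi(u)=\frac12\|u\|_p^2$ on $\mathbb R^K$. Put $B(y,u)=\Psi(y)-\Psi(u)-\langle\nabla\Psi(u),y-u\rangle$.
- **Exploration scales (bandit feedback).** For $n=1,2,4,\dots,2^{\lceil\log_2T\rceil}$, let $U_n$ be a largest union of $dn$ sets that are each $Kn$-thin. The last $U_n$ contains all slots. Let $n_t$ be the least $n$ with $t\in U_n$, and let $\gamma_t=Kn_t$.

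**Algorithm** (Distributed Median), in slot $t$:

1. Set $S_t(g)=\exp(-\sum_{s\prec t}c_s(g))$, and let $\pi_t(g)\propto S_t(g)^\beta$ be a distribution on $\mathcal G$.
2. *With full feedback:*
   - Let $z^t$ minimize $\sum_g\pi_t(g)\|g(\theta^t)-z\|_p$ over $z\in\mathbb R^K$.
   - Select $f_t\in\arg\max_f z^t_f$.
   - Define $c_t(g)=B(r^t-z^t,\ g(\theta^t)-z^t)/(4p)$.
3. *With bandit feedback:*
   - Let $z^t_f$ be a median of $g_f(\theta^t)$ under $\pi_t$, and let $\hat f\in\arg\max_fz^t_f$.
   - Select each $f\ne\hat f$ with probability $q_t(f)=1/(K+\gamma_t(z^t_{\hat f}-z^t_f))$, and $\hat f$ with the remaining probability $q_t(\hat f)$, using fresh randomness.
   - Define $c_t(g)=(g_{f_t}(\theta^t)-r^t_{f_t})^2$.

Ties are broken by fixed rules. By transitivity, slot $t$ can recompute $c_s$ for every $s\prec t$. The full-feedback version uses nothing about the pattern outside $P_t$, apart from the number $T$.

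### B. Learning regret analysis with full feedback

The key lemma splits the slots into $O(\log N)$ layers so that each slot sees little error within its own layer. The layers are used only in the analysis. We state the lemma for general scores, and allow the pattern to be random, because Section V needs this. Add a dummy slot 0 that precedes all the others.

**Lemma 1.** *Fix $g^*$ in a set of at most $N$ models. Let $S_t(g)\ge0$ be random scores with $S_0\equiv1$ and $S_t(g^*)>0$, such that $S_s(g)=0$ and $s\prec t$ imply $S_t(g)=0$. Put $Q_t(g)=S_t(g)/S_t(g^*)$ and $\pi_t\propto S_t^\beta$. Let $\Delta_t(g)\ge0$ and $\xi_t\ge0$ be random, with $\Delta_0\equiv0$, and put $\Delta_{s,t}=\sum_{u\prec t,\ u\ge s}\Delta_u$. Suppose that*

*(i) for all $0\le s<t\le T$,*
$$E\Big[\mathbf 1\{s\prec t\}\sum_{g:\pi_s(g)>0}\pi_s(g)\frac{Q_t(g)}{Q_s(g)}e^{\Delta_{s,t}(g)}\Big]\le1;$$

*(ii) for all $t\ge1$, $\pi_t\{g:\Delta_t(g)\ge\xi_t\}\ge1/3$.*

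*Then, with probability at least $1-\delta$, the slots $1,\dots,T$ can be partitioned into at most $200\ln N+2$ layers such that, for every $t$,*
$$\sum_{s\prec t,\ s\text{ in the layer of }t}\xi_s\le12\,\ell.$$

*Proof.* There are at most $T^2$ pairs in (i). By Markov's inequality, with probability at least $1-\delta$, the function
$$Y_{s,t}=e^{-\ell}\,(Q_t/Q_s)\,e^{\Delta_{s,t}}$$
has mean at most 1 under $\pi_s$ whenever $s\prec t$. We work on this event.

Let $\eta=\beta\ell=1/200$ and $W_t=\sum_gQ_t(g)^\beta$. For $s\prec t$,

$$\pi_t(g)=\pi_s(g)\,\frac{W_s}{W_t}\,e^{\eta}\,Y_{s,t}(g)^\beta\,e^{-\beta\Delta_{s,t}(g)}.\tag{3}$$

Summing (3) with $s=0$ and using Jensen's inequality gives $W_t\le e^\eta N$. The term of $g^*$ gives $W_t\ge1$. Assign slot $t$ to layer $\lfloor(\ln W_t)/\eta\rfloor$. There are at most $200\ln N+2$ layers.

Suppose that $s\prec t$ lie in one layer, so that $W_s/W_t\le e^\eta$. We have $Y^\beta\le1+\beta Y$ and $\beta\le\eta$. Hence (3) gives, for every function $\psi$ with values in $[0,1]$,
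$$E_{\pi_t}\psi\le e^{2\eta}\big(E_{\pi_s}[\psi e^{-\beta\Delta_{s,t}}]+\beta\big)\le E_{\pi_s}[\psi e^{-\beta\Delta_{s,t}}]+\tfrac1{60}.$$
Taking indicators for $\psi$, and then $\psi\equiv1$, we obtain

$$\mathrm{TV}(\pi_s,\pi_t)\le\tfrac1{60},\qquad E_{\pi_s}\big[1-e^{-\beta\Delta_{s,t}}\big]\le\tfrac1{60}.\tag{4}$$

Fix $t$, and let $A$ be the set of its predecessors in its own layer. Assume that $A$ is nonempty, and let $s_0$ be its smallest index. For $s\in A$, put $G_s=\{g:\Delta_s(g)\ge\xi_s\}$. By (4), both $\pi_s$ and $\pi_{s_0}$ are within $1/60$ of $\pi_t$. Therefore $\pi_{s_0}(G_s)\ge1/3-2/60=0.3$, even if $s$ and $s_0$ are incomparable.

Let $x=\beta\sum_{s\in A}\xi_s$ and $X(g)=\beta\sum_{s\in A}\xi_s\mathbf 1\{g\in G_s\}$. Then $0\le X\le x$, $E_{\pi_{s_0}}X\ge0.3x$ and $X\le\beta\Delta_{s_0,t}$. Concavity and (4) give
$$0.3\,(1-e^{-x})\le E_{\pi_{s_0}}[1-e^{-X}]\le\tfrac1{60}.$$
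Thus $x\le\ln(18/17)<0.06$, and $\sum_{s\in A}\xi_s\le0.06/\beta=12\ell$. □

Next we check the hypotheses for the algorithm. Under bandit feedback, write $\mathcal E_t=\sum_fq_t(f)(z^t_f-\mu_f(\theta^t))^2$.

**Lemma 2.** *With probability at least $1-\delta$, a run of Distributed Median has a partition into at most $280d$ layers with the following property. For every $t$, summing over the predecessors $s$ of $t$ in its layer,*
$$\sum_s\rho_s^2\le1024\,p\,\ell\quad\text{(full feedback)},\qquad \sum_s\mathcal E_s\le144\,\ell\quad\text{(bandit feedback)}.$$

*Proof.* We apply Lemma 1 with $g^*=\mu$, noting that $200\ln N+2\le280d$. In each case we find $\Delta_t(g)\ge0$, determined by $\theta^t$ and the records of $P_t$, such that

$$E\,\exp\big(c_t(\mu)-c_t(g)+\Delta_t(g)\big)\le1,\tag{5}$$

where the expectation is over the fresh randomness of slot $t$.

This implies (i). For $s\prec t$, generate the slots of $P_s$ first, and then those of $P_t\setminus P_s$, each set in increasing order. By transitivity, every slot is generated after its predecessors. The first stage determines $\pi_s$. During the second stage, the product of the factors in (5) is a supermartingale for each $g$. Its final value is at least $(Q_t/Q_s)e^{\Delta_{s,t}}$, because $P_t\setminus P_s$ contains every $u\prec t$ with $u\ge s$.

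(1) *Full feedback.* Put $u_g=g(\theta^t)-z^t$, $u=u_\mu$ and $w=\nabla\Psi(u)-\nabla\Psi(u_g)$. Direct expansion gives
$$4p\,(c_t(g)-c_t(\mu))=B(u,u_g)+\langle w,\ r^t-\mu(\theta^t)\rangle.$$
Let $p'$ be the dual exponent of $p$. The conjugate $\frac12\|\cdot\|_{p'}^2$ of $\Psi$ is $\frac1{p-1}$-strongly convex with respect to $\|\cdot\|_{p'}$ [21]. Hence $\|w\|_{p'}^2\le2(p-1)B(u,u_g)$. Since $\|w\|_1\le K^{1/p}\|w\|_{p'}\le e\|w\|_{p'}$, we get $\|w\|_1^2\le16pB(u,u_g)$.

The variable $\langle w,r^t\rangle$ lies in an interval of length $\|w\|_1$. Hoeffding's lemma therefore gives (5) with $\Delta_t(g)=B(u,u_g)/(8p)$.

For (ii), assume $u\ne0$, since otherwise $\rho_t=0$. By optimality of $z^t$, there are subgradients $v_g$ of $\|\cdot\|_p$ at $u_g$ with $\sum_g\pi_t(g)v_g=0$. The variable $\langle v_g,u\rangle/\|u\|_p$ lies in $[-1,1]$ and has mean zero. It is therefore at most $1/2$ with $\pi_t$-probability at least $1/3$. For those $g$,
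$$B(u,u_g)=\tfrac12\|u\|_p^2+\tfrac12\|u_g\|_p^2-\|u_g\|_p\langle v_g,u\rangle\ge\tfrac38\|u\|_p^2.$$
The greedy choice satisfies $\rho_t\le2\|u\|_\infty\le2\|u\|_p$. So (ii) holds with $\xi_t=3\rho_t^2/(256p)$, and Lemma 1 gives the claim.

(2) *Bandit feedback.* Put $b_f=g_f(\theta^t)-\mu_f(\theta^t)$. Given $f_t=f$, Hoeffding's lemma gives
$$E\,e^{c_t(\mu)-c_t(g)}\le e^{-b_f^2/2}\le1-b_f^2/3.$$
Averaging over $f$ proves (5) with $\Delta_t(g)=\frac13\sum_fq_t(f)b_f^2$.

Because $z^t_f$ is a median, $|b_f|\ge|z^t_f-\mu_f(\theta^t)|$ with $\pi_t$-probability at least $1/2$. For each $g$, sum the terms of $\mathcal E_t$ over those $f$ for which this inequality holds. The sum lies in $[0,\mathcal E_t]$, has mean at least $\mathcal E_t/2$, and is at most $3\Delta_t(g)$. It is thus at least $\mathcal E_t/4$ with probability at least $1/3$. So (ii) holds with $\xi_t=\mathcal E_t/12$, and Lemma 1 gives the claim. □

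**Theorem 1.** *For every pattern and all $N,K\ge2$,*
$$\frac{\Phi_{\rm full}}{32}\le R_{\rm full}\le C\sqrt{\ln K}\,(\ln T)^{3/2}\,\Phi_{\rm full}.$$
*Distributed Median with $\delta=1/T$ attains the upper bound for every class, without knowing the pattern.*

*Proof.* (1) *Upper bound.* Work on the event of Lemma 2. For $\epsilon\in(0,1]$, put $n=\lceil33\sqrt{p\ell}/\epsilon\rceil$. Since $1+1024p\ell/\epsilon^2\le n^2$, the slots of one layer with $\rho_t\ge\epsilon$ form an $n^2$-thin set. By (1),
$$|\{t:\rho_t\ge\epsilon\}|\le280\,a(d,n^2)\le C\sqrt{p\ell}\;\Phi_{\rm full}/\epsilon.$$
Integrate over $\epsilon\in[1/T,1]$. The range $\epsilon<1/T$ and the failure event each contribute at most 1 to the regret.

(2) *Lower bound.* Fix $n$, and take disjoint $n^2$-thin sets $A_1,\dots,A_d$ of total size $a(d,n^2)$. Present context $i$ on $A_i$ and context 0 elsewhere. Index the models by $\sigma\in\{\pm1\}^d$, and put $\sigma_0=0$ and $\epsilon=1/(8n)$. Predictor 1 always earns $1/2$. In context $i$, predictor 2 earns a Bernoulli reward with mean $1/2+\sigma_i\epsilon$. The other predictors earn 0.

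Draw $\sigma$ uniformly. A slot $t\in A_i$ sees fewer than $n^2$ rewards whose law depends on $\sigma_i$. Between the two signs, each has Kullback–Leibler divergence at most $4\epsilon^2/(1/4-\epsilon^2)\le18\epsilon^2$. Fix the seed and the other signs. By Pinsker's inequality, the two laws of what slot $t$ sees are within total variation $1/2$. The slot therefore errs with probability at least $1/4$, and each error costs at least $\epsilon$. Summing gives regret at least $a(d,n^2)/(32n)$. □

Thus, on every pattern, a lookup table with $d$ entries is as hard as any class of $2^d$ models, up to logarithms. This fails under bandit feedback.

### C. Learning regret analysis with bandit feedback

The upper bound uses a rounding lemma.

**Lemma 3.** *Let $m\ge1$ be an integer and let $\lambda\ge1$. Suppose that $x_t\in[0,1]$ and $\sum_{s\in A,\ s\prec t}x_s\le\lambda m$ for all $t\in A$. Then $A$ has an $m$-thin subset of size at least $\sum_{t\in A}x_t/(4\lambda)$.*

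*Proof.* Mark each $t\in A$ independently with probability $x_t/(2\lambda)$. Keep the marked slots that have fewer than $m$ marked predecessors. They form an $m$-thin set. By Markov's inequality, a marked slot is kept with probability at least $1/2$. □

The lower bound uses models in which a predictor is good in only one of $n$ situations. Such a model takes about $\log(Kn)$ bits to describe, but the system has to test every situation.

**Lemma 4.** *For every pattern and all positive integers $h,n$, there is a class of at most $(Kn)^h$ models on which every bandit algorithm has worst-case regret at least $a(hn,Kn)/(20n)$. The contexts are fixed in advance and the rewards are deterministic.*

*Proof.* Take disjoint $Kn$-thin sets $A_{j,i}$, for $j\le h$ and $i\le n$, of total size $a(hn,Kn)$. A $Kn$-thin set $A$ contains at most $Kn|A|$ pairs $s\preceq t$. So at most half of its members $s$ have more than $2Kn$ members $t\succeq s$. Delete these from each $A_{j,i}$.

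The context on $A_{j,i}$ is the unit vector of $\mathbb R^{hn}$ with index $(j,i)$. Elsewhere it is zero. Predictor 1 always earns $1/2$. For each $j$, a model is either *null* or specifies a pair $(i,f)$ with $f\ne1$. In the second case, predictor $f$ earns 1 in context $(j,i)$. All other rewards are 0. There are $(1+n(K-1))^h\le(Kn)^h$ models.

Independently for each $j$, choose null with probability $4/5$, and a uniform pair otherwise. Fix $j$, the seed and the choices for the other indices. We bound the regret on $\bigcup_iA_{j,i}$, whose size we denote by $Z_j$.

In the null run, let $x$ be the number of these slots that select a predictor other than 1. Their regret is $x/2$.

Call a pair $(t,f)$, with $t\in A_{j,i}$ and $f\ne1$, *covered* if some $s\in A_{j,i}$ with $s\preceq t$ selects $f$ in the null run. At most $2Knx$ pairs are covered. Suppose that $(t,f)$ is not covered. By induction over $\{s:s\preceq t\}$, the null run and the run with $(i,f)$ have the same records on this set. So slot $t$ fails to select $f$ in the latter run, and loses at least $1/2$. Averaged over $(i,f)$, the regret is at least
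$$\frac{(K-1)Z_j-2Knx}{2n(K-1)}\ge\frac{Z_j}{2n}-2x.$$
The expected regret on these slots is therefore at least
$$\frac45\cdot\frac x2+\frac15\Big(\frac{Z_j}{2n}-2x\Big)=\frac{Z_j}{10n}.$$
Finally, $\sum_jZ_j\ge a(hn,Kn)/2$. □

**Theorem 2.** *For every pattern and all $N,K\ge2$,*
$$R_{\rm band}\le C(\ln T)^2\,\Phi_{\rm band}.$$
*Distributed Median with $\delta=1/T$ attains this bound for every class, given the pattern. If $N\ge KT$, then also*
$$R_{\rm band}\ge\frac{\Phi_{\rm band}}{60\log_2(KT)}.$$

*Proof.* (1) *Upper bound.* We first recall the inequality of [3] for one slot, omitting $t$. Let $f^*$ be optimal, and put $y_f=z_f-\mu_f$ and $\zeta_f=z_{\hat f}-z_f$. The loss averaged over $q$ is
$$\sum_fq(f)\zeta_f-\zeta_{f^*}+\sum_f\big(q(f)-\mathbf 1\{f=f^*\}\big)y_f.$$
The first sum is at most $K/\gamma$. By the AM–GM inequality, the last sum is at most $\gamma\mathcal E/4+1/(\gamma q(f^*))$. Also $1/q(f^*)\le K+\gamma\zeta_{f^*}$. Since losses are at most 1, the averaged loss in slot $t$ is at most
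$$\frac2{n_t}+x_t,\qquad\text{where }x_t=\min\{1,\ Kn_t\mathcal E_t/4\}.$$

We have $|U_n|\le n\Phi_{\rm band}$. Hence $\sum_t2/n_t\le C\Phi_{\rm band}\ln T$, and the slots with $n_t=1$ contribute at most $\Phi_{\rm band}$ to $\sum_tx_t$.

Next, every $Kn$-thin set disjoint from $U_n$ has size at most

$$|U_n|/(dn)\le\Phi_{\rm band}/d.\tag{6}$$

Otherwise, write $U_n$ as a disjoint union of $dn$ thin sets and exchange the smallest for this one. The result would be larger than $U_n$.

Work on the event of Lemma 2. Fix a scale $n\ge2$, and let $A$ consist of the slots of one layer with $n_t=n$. For $t\in A$,
$$\sum_{s\in A,\ s\prec t}x_s\le36\,\ell Kn=72\ell\cdot\frac{Kn}2.$$
By Lemma 3, $A$ has a $(Kn/2)$-thin subset of size at least $\sum_{t\in A}x_t/(288\ell)$. This subset is disjoint from $U_{n/2}$. So (6) gives $\sum_{t\in A}x_t\le288\,\ell\,\Phi_{\rm band}/d$. Sum over at most $280d$ layers and $\lceil\log_2T\rceil$ scales. The failure event contributes at most 1.

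(2) *Lower bound.* Take $n\le T$ attaining $\Phi_{\rm band}$, and put $h=\lfloor\ln N/\ln(KT)\rfloor\ge1$. The class of Lemma 4 has at most $N$ models. Moreover $\lceil d/h\rceil\le3\log_2(KT)$. By (1), $a(dn,Kn)\le3\log_2(KT)\,a(hn,Kn)$, and Lemma 4 gives the claim. □

## V. Extensions

### A. Infinite classes and fully adaptive contexts

Now let $\mathcal G$ be any class whose covering numbers $\mathcal N(\epsilon)$ in the norm $\sup_\theta\|g(\theta)\|_\infty$ are finite. We also let $\theta^t$ depend on all earlier contexts and rewards, delivered or not. Given these and $\theta^t$, the vector $r^t$ has mean $\mu(\theta^t)$. The pattern is still fixed in advance, and the environment does not see the seed or the selections.

**Theorem 3.** *Let $d_k=1+\lfloor\log_2\mathcal N(2^{-k-1})\rfloor$. There is a randomized full-feedback algorithm, depending only on $\mathcal G$ and $T$, such that for every pattern and every such environment,*

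$$\mathrm{Reg}\le C\ln T\sum_{k=1}^{\lceil\log_2T\rceil}2^{-k}\,a(d_k,4^k).\tag{7}$$

*Proof.* (1) *Reduction to a prior.* Put $\epsilon_k=2^{-k}$. Round the values of a cover of radius $\epsilon_k/2$ to multiples of $\epsilon_k$ in $[0,1]$. This gives a cover $\mathcal G_k$ of radius $\epsilon_k$ with at most $2^{d_k}$ members. The *type* of a context lists its values under all members of these covers. There are finitely many types. Using the seed, replace each reward $r^t_f$ by a Bernoulli variable $\tilde r^t_f$ with mean $r^t_f$.

The *view* $V_t$ consists of $P_t$, its order, and the types and rounded rewards of its slots. Let $V_0$ be constant. Only finitely many deterministic rules map $t$, $V_t$ and the type of $\theta^t$ to a predictor.

Regard the pattern as part of the environment. For each environment, form the vector indexed by rules whose entries are the regret minus the right side of (7). We show that, for every finitely supported prior on environments, some rule has a nonpositive average entry. The convex hull of these vectors then misses the open positive orthant. A separating hyperplane gives a distribution over rules that satisfies (7) in every environment. The entities draw a rule from it with their seed.

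(2) *One scale.* Fix the prior and $k$, and take $\delta=T^{-2}$. Assign to each environment a member of $\mathcal G_k$ within $\epsilon_k$ of its $\mu$. Discard members of prior probability zero. Let $\mathbb P_g$ be the law of the process given that $g$ is assigned. Define $S_t(g)=\sqrt{\mathbb P_g(V_t=v)}$, where $v$ is the observed view. Let $z^{t,k}$ be the coordinatewise median of $g(\theta^t)$ under $\pi_t\propto S_t^\beta$.

We verify Lemma 1 under $\mathbb P_{g^*}$. For a model $g$ and a slot $u$, choose $f$ maximizing $|g_f(\theta^u)-g^*_f(\theta^u)|$. Let $b=g_f(\theta^u)-g_f^*(\theta^u)$ if its magnitude is at least $4\epsilon_k$, and let $b=0$ otherwise. Put
$$X_u=b\Big(\tilde r^u_f-\frac{g_f(\theta^u)+g^*_f(\theta^u)}2\Big),\qquad\Delta_u(g)=\frac{b^2}8.$$
Condition on the environment and on everything up to the arrival of $\theta^u$. The mean of $X_u$ is at most $-b^2/4$ under $\mathbb P_{g^*}$, and at least $b^2/4$ under $\mathbb P_g$. By Hoeffding's lemma, $e^{X_u+\Delta_u}$ has conditional mean at most 1 under $\mathbb P_{g^*}$. The same holds for $e^{-X_u+\Delta_u}$ under $\mathbb P_g$.

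Fix $s<t$ and a value $v$ of $V_s$ that is possible under both laws. Let $X=\sum_{u\prec t,\ u\ge s}X_u$, which is a function of $V_t$. When $s\prec t$, the view $V_t$ determines $V_s$. Sum over the values $v'$ of $V_t$ in which $s\prec t$ and $V_s=v$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}
E_{g^*}\Big[\mathbf 1\{s\prec t\}\frac{Q_t(g)}{Q_s(g)}e^{\Delta_{s,t}}\,\Big|\,v\Big]
&=\sum_{v'}\sqrt{\mathbb P_{g^*}(v'\mid v)\,\mathbb P_g(v'\mid v)}\;e^{\Delta_{s,t}}\\
&\le\sqrt{E_{g^*}[e^{X+\Delta_{s,t}}\mid v]\;E_g[e^{-X+\Delta_{s,t}}\mid v]}\le1.
\end{aligned}$$

The last step holds because $V_s$ is determined before the rewards of the slots $u\ge s$ are drawn. Since $\pi_s$ is a function of $V_s$, this proves (i).

Call $t$ *$k$-bad* if $\|z^{t,k}-\mu(\theta^t)\|_\infty>5\epsilon_k$. In that case, the median property gives $|b|\ge4\epsilon_k$ with $\pi_t$-probability at least $1/2$. So (ii) holds with $\xi_t=2\epsilon_k^2\,\mathbf 1\{t\text{ is }k\text{-bad}\}$. By Lemma 1, with probability at least $1-\delta$, the $k$-bad slots of each layer are $\lceil7\ell\rceil4^k$-thin. By (1), there are then at most $C\ell\,a(d_k,4^k)$ such slots in all.

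(3) *All scales.* In slot $t$, consider the boxes with centers $z^{t,k}$ and radii $5\epsilon_k$ in $\|\cdot\|_\infty$, for $k=1,\dots,\lceil\log_2T\rceil$. Take the longest initial sequence of boxes with a common point. Select a predictor that maximizes the coordinates of such a point.

If no scale up to $k$ is bad, then both this point and $\mu(\theta^t)$ lie in box $k$, so $\rho_t\le20\epsilon_k$. Scale 1 is never bad. Hence
$$\rho_t\le\frac{20}T+\sum_k40\,\epsilon_k\,\mathbf 1\{t\text{ is }k\text{-bad}\}.$$
Sum over $t$ and take expectations. The failure events contribute at most 1. This proves (7) on average under the prior. □

### B. Hölder rewards

The class considered in [1] has $\Theta=[0,1]^D$ and $|\mu_f(\theta)-\mu_f(\theta')|\le L\|\theta-\theta'\|^\alpha$. We take $L>0$ and $0<\alpha\le1$.

**Corollary 1.** *On every pattern, the minimax full-feedback regret of this class lies between $c\,\Phi$ and $C(\ln T)^2\Phi$, where*
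$$\Phi=\max_{n\ge1}a(\lceil n^{D/\alpha}\rceil,n^2)/n$$
*and the constants depend on $K,D,L,\alpha$.*

*Proof.* The class has $\log\mathcal N(\epsilon)=O(\epsilon^{-D/\alpha})$ [22], so Theorem 3 and (1) give the upper bound. For the lower bound, take $\lceil n^{D/\alpha}\rceil+1$ contexts at mutual distances $\Omega(n^{-1/\alpha})$. For a small constant $c'\le1/8$, any values within $c'/n$ of $1/2$ at these points extend to a Hölder function with values in $[0,1]$. Repeat the lower bound of Theorem 1 with $\epsilon=c'/n$. □

## VI. Examples

We evaluate the formulas on three families of patterns. In the last two, each of $M$ entities serves one request in each of $H$ time steps, so $T=MH$.

- **One learner with delays.** Here $s\prec t$ when $s+\tau_s<t$, for arbitrary integer delays $\tau_s\ge0$. A missing label has $\tau_s=\infty$.
- **Periodic synchronization.** Each entity sees its own records at once. All records are shared after every $J$ steps, where $J$ divides $H$.
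- **Road grid.** The entities form a cubic grid of dimension $\kappa\ge1$. The request at site $u$ and step $i$ precedes the one at site $v$ and step $j$ when $j>i$ and $\|u-v\|_\infty\le j-i$.

| Pattern | $a(h,m)$ | $\Phi_{\rm full}$ | $\Phi_{\rm band}$ |
|---|---|---|---|
| Delays | $a(h,1)+hm$ | $\sqrt{dT}+a(d,1)$ | $\sqrt{dKT}+a(d,1)$ |
| Synchronization | $h(M\min\{J,m\}+m)$ | $\sqrt{dT}+\min\{dM\sqrt J,\sqrt{dMT}\}$ | $\sqrt{dKT}+\min\{dMJ,\sqrt{dKMT}\}$ |
| Grid | $h(Mm^{1/(\kappa+1)}+m)$ | $\sqrt{dT}+dM$ | $\sqrt{dKT}+M(d^{\kappa+1}KH)^{1/(\kappa+2)}$ |

TABLE II. Each entry is to be capped at $T$.

**Proposition 1.** *The entries of Table II are correct up to constant factors, which depend only on $\kappa$.*

*Proof.* It suffices to prove the column for $a(h,m)$. The other two follow by substituting in (2) and balancing the terms in $n$, using (1) in the first row. The lower bound $\min\{T,hm\}$ is also in (1). Let $A$ be $m$-thin.

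*Delays.* The last slot of $A$ has fewer than $m$ predecessors in $A$. The rest of $A$ is an antichain, because $s\prec u\le t$ implies $s\prec t$. Hence $a(h,1)\le a(h,m)\le a(h,1)+hm$.

*Synchronization.* In the last period that $A$ meets, each entity has at most $\min\{J,m\}$ members of $A$. The earlier periods contain fewer than $m$ members in total. Conversely, $\min\{J,m\}$ consecutive steps within one period form an $m$-thin set. Disjoint sets of this kind cover at least half of the slots.

*Grid.* Put $w=\lceil m^{1/(\kappa+1)}\rceil$, and cut the grid into $O(1+M/w^\kappa)$ boxes of side at most $w$. The latest member of $A$ in a box sees all members in that box that are at least $w$ steps older. So each box contains at most $m+w^{\kappa+1}$ members, and $|A|=O(Mw+m)$. Conversely, any $\max\{1,\lfloor m^{1/(\kappa+1)}/2\rfloor\}$ consecutive steps form an $m$-thin set. □

### A. Delayed feedback

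For one learner, the cost of delay is $a(d,1)$ under both kinds of feedback. An antichain of size $k$ has $k\le\tau_{\max}+1$, and its delays sum to at least $k(k-1)/2$. Hence
$$a(d,1)\le d+\min\{d\,\tau_{\max},\ \sqrt{2d\,\tau_{\rm tot}}\}.$$
For known delays and the contexts of Section III, this removes the factor $\sqrt{\tau_{\max}}$ from the bound of [7], at the price of logarithms.

For Hölder rewards and a constant delay $\tau\le T$, Corollary 1 gives the rate
$$T^{(D+\alpha)/(D+2\alpha)}+T^{1-\alpha/D}\tau^{\alpha/D}.$$
Take $D>\alpha$ and $\tau=T^{1-\epsilon}$ with $\epsilon>0$ small. The second term then exceeds both $\tau$ and the undelayed bound of [1] by a power of $T$. So the penalty of exactly $\tau$ in Proposition 2 of [1] cannot hold for arbitrary context arrivals.

### B. Periodic synchronization

Ignore logarithms, and let $M$ be large and $T\ge dKM$. With full feedback, about $dM$ synchronizations recover the centralized rate, however large $T$ is. With bandit feedback and $N\ge KT$, the hardest class needs about $\sqrt{dT/K}$ of them. With fewer than $\sqrt{dT/(KM)}$, its regret is that of entities that never communicate.

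### C. The largest price of bandit feedback

**Corollary 2.** *For every pattern and all $N,K\ge2$,*
$$R_{\rm band}\le C\,K^{1/3}\,T^{1/6}(\ln T)^2\,R_{\rm full}.$$
*The exponent $1/6$ is optimal. Take the line ($\kappa=1$) with $M=H=D$, and let $K=2$ and $\Theta=[0,1]^D$. Let the class consist of $\theta\mapsto(1/2,0)$ and $\theta\mapsto(1/2,\theta_i)$ for $i\le D$. Its minimax regret is $O(T^{1/2}(\ln T)^{5/2})$ with full feedback and $\Omega(T^{2/3})$ with bandit feedback.*

*Proof.* Let $n$ attain $\Phi_{\rm band}$. Then $\Phi_{\rm band}\le T/n$. By (1), also
$$\Phi_{\rm band}\le a(d,Kn)\le2\sqrt{Kn}\,\Phi_{\rm full}.$$
Hence $\Phi_{\rm band}^3\le4KT\,\Phi_{\rm full}^2$. Taking $n=\lceil\sqrt T\rceil$ in (2) gives $\Phi_{\rm full}\ge\sqrt T/2$. Therefore $\Phi_{\rm band}\le2K^{1/3}T^{1/6}\Phi_{\rm full}$, and Theorems 1 and 2 give the first claim.

On the line, $d=O(\ln T)$ and $M=\sqrt T$. Table II and Theorem 1 give the full-feedback bound. The class contains that of Lemma 4 with $h=1$ and $n=\lceil H^{2/3}\rceil\le D$. By Table II, $a(n,2n)=\Omega(T)$. So the bandit regret is $\Omega(T/n)=\Omega(T^{2/3})$. □

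In this example, the average regret per sensor is polylogarithmic with full feedback, and at least of order $H^{1/3}$ with bandit feedback.

## VII. Conclusions

We determined, up to logarithmic factors, the worst-case regret of selecting predictors with a finite realizable model class on every fixed causal order. With full feedback, the hardest class is a lookup table, and one algorithm is near-optimal on all orders. With bandit feedback, the hardest class rewards a predictor in a rare situation, and the regret can be larger by a power of $T$.

The results leave several questions open. The logarithmic gaps remain, and the bandit lower bound is not a characterization for each individual class. We placed no limit on message size or computation: the algorithm enumerates the models, its bandit version solves a combinatorial problem on the pattern, and Theorem 3 is non-constructive. Patterns that adapt to the observed rewards are outside our model.
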